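\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Sd}{\mathcal S_{\det}}
\newcommand{\Sr}{\mathcal S_{\mathrm{rand}}}
\newcommand{\Sa}{\mathcal S_{\mathrm{all}}}
\newcommand{\Us}{U^\star}
\DeclareMathOperator{\conv}{conv}

\title{The Separation-Utility Pareto Frontier:\\ Exact Region, Strictness, and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest utility $I(U;Y)$ available to a predictor whose separation violation $I(U;Z\mid Y)$ is at most $v$. Xu (2026) identified the randomized attainable region up to closure and deduced that its frontier is concave. We prove that the region is exactly the convex hull of the deterministic region. For finitely many labels it is compact, whatever the features and the sensitive attribute, so two deterministic predictors attain each frontier value. We give a necessary and sufficient condition for a strict trade-off, with no independence or overlap assumption. We then determine how fast the frontier rises from exact separation. With finitely many groups and atomless features, the gain is $O(\sqrt v)$ for two labels and $O(\sqrt v\log(1/v))$ for three or more. Both orders are sharp, and for regular features a gain of order at least $\sqrt v$ is generic. Finally, we compute the leading constant for regular binary problems under Xu's assumptions, and the whole frontier for Gaussian data.
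\end{abstract}

\section{Introduction}

Anyone who imposes a fairness constraint on a prediction system needs to know whether it costs anything, and how much is recovered by tolerating a small violation. Both are properties of the data distribution, and they limit every training method.

We consider \textbf{separation}, also called equalized odds \cite{hardt}. A prediction $U$ of a target $Y$, computed from features $X$ and a sensitive attribute $Z$, is \emph{separated} if
\[
U\perp Z\mid Y .
\]

\textbf{The information plane.}
Following Xu \cite{xu}, we give each predictor the coordinates
\[
v(U):=I(U;Z\mid Y),\qquad u(U):=I(U;Y).
\]
Let $\Sd$ be the set of pairs $(v,u)$ reached by deterministic predictors, and $\Sr$ the set reached when a revealed random seed is allowed. The main theorem of \cite[Theorem 2.2]{xu} states that
\begin{equation}\label{eq:xu}
\conv(\Sd)\subseteq\Sr\subseteq\overline{\conv}(\Sd).
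\end{equation}
Hence the randomized frontier is concave, and mixtures of two predictors approximate it.

\textbf{Beyond concavity.}
The inclusions \eqref{eq:xu} do not say whether the frontier is attained, whether it is flat, or how steep it is. Xu treats flatness under $X\perp Z\mid Y$ and an overlap condition, and leaves general distributions as an open problem. This paper addresses all three questions in the same model.

\subsection{Related Works}

Three lines of work are close to ours.

\textbf{Information-theoretic frontiers.}
The constraint on $I(U;Z\mid Y)$ appears in \cite{ghassami}, and \cite{zamani} develops local approximations under exact separation. Kolchinsky's redundancy bottleneck \cite{kolchinsky} maximizes $I(U;Y\mid Z)$ under the same constraint when $Z\perp Y$. He proves concavity and attainment for finite alphabets, and identifies the value at $v=0$ with the best common garbling of the group-wise experiments. For the unconditional constraint, Zhao et al.\ \cite{zhao} study the extreme points of the information plane, and Rassouli and G\"und\"uz \cite{rassouli} study the slope at perfect privacy. Square-root dependence on a fairness budget is known for regression under demographic parity \cite{chzhen}.

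\textbf{Post-processing and incompatibility.}
Hardt et al.\ \cite{hardt} describe separated binary classifiers by intersecting ROC regions. Woodworth et al.\ \cite{woodworth} repair an almost separated binary classifier at a $0$--$1$ cost linear in its rate gap. Our binary upper bound adapts this kind of repair to mutual information. The multi-class bound needs a different construction and has a different order. Our strictness criterion is related to the incompatibility of separation with calibration \cite{chouldechova,kleinberg}, which \cite{benger} quantifies with divergences.

\textbf{Gaussian models.}
Linear predictors are optimal for Gaussian data under exact separation and squared loss \cite{woodworth}. Gaussian optimality is also known for the information bottleneck \cite{chechik} and for related entropy differences \cite{liu}. Our Gaussian converse applies the Fisher-information method used in \cite{ekrem}.

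\subsection{Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{The exact region.} We replace \eqref{eq:xu} by an equality and prove attainment for finite label spaces. For infinite label spaces and atomless features, the deterministic frontier is already concave and no randomization improves it (Theorem~\ref{thm:region}).
\item \textbf{A criterion for strictness.} We identify the least violation at which the frontier reaches full utility, for every law with $I(X,Z;Y)<\infty$. This decides when separation costs utility (Theorem~\ref{thm:strict}).
\item \textbf{Sharp rates near exact separation.} The largest possible order of the gain is $\sqrt v$ for two labels and $\sqrt v\log(1/v)$ for any larger number. For regular features, the slope at $v=0$ is generically infinite (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item \textbf{Explicit formulas.} We turn Xu's qualitative trade-off theorem into an asymptotic formula for regular binary problems (Theorem~\ref{thm:constant}), and solve the Gaussian case (Theorem~\ref{thm:gauss}).
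\end{itemize}

\section{Methods: Exact Characterization of the Frontier}\label{sec:exact}

\textbf{Section~\ref{sub:region}} determines the attainable region, and \textbf{Section~\ref{sub:strict}} decides when its frontier is flat.

\textbf{Setting and notation.}
The variables $X,Y,Z$ take values in Polish spaces $\cX,\cY,\cZ$. Logarithms are natural and $D$ is relative entropy. We assume $I(X,Z;Y)<\infty$, which is automatic for finite $\cY$.

As in \cite{xu}, a deterministic predictor is $U=f(X,Z)$ with $f$ Borel and $\cY$-valued. A revealed randomized predictor is $U=(N,f(X,Z,N))$ with $N\perp(X,Y,Z)$. The sets $\Sd$ and $\Sr$ consist of their finite coordinate pairs. The larger set $\Sa$ allows every $U$, with values in any Polish space, such that $U\perp Y\mid(X,Z)$. The frontier and the full utility are
\[
\Us(v):=\sup\{u':(v',u')\in\overline{\Sr},\ v'\le v\},\qquad u^\star_{XZ}:=\sup_v\Us(v).
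\]
We write $u_X^\star$ for the supremum of $u$ over deterministic or revealed randomized predictors that ignore $Z$. The posterior $\Pi:=P(Y\in\cdot\mid X,Z)$ is a random probability measure on $\cY$.

We call $X$ \emph{diffuse} if its conditional law given $Z$ is almost surely atomless. Appending an independent uniform variable makes any $X$ diffuse. Results for diffuse $X$ therefore apply to arbitrary features when predictors may flip private coins.

\subsection{The Attainable Region}\label{sub:region}

\begin{theorem}[Exact region and attainment]\label{thm:region}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Sr=\conv(\Sd)$.
\item If $\cY$ is finite, then $\Sd$ and $\Sr$ are compact. Each value $\Us(v)$ is attained, with violation at most $v$, by a revealed mixture of at most two deterministic predictors. One separated deterministic predictor attains $\Us(0)$.
\item If $\cY$ is infinite and $X$ is diffuse, then $\overline{\Sd}=\overline{\Sr}=\overline{\Sa}$.
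\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:region}. Part (a) combines Xu's averaging identity with a classical fact about barycenters \cite{rubin}. Part (b) is harder. It allows continuous $Z$ together with atoms of $X$, and in that case weak limits of deterministic rules need not be deterministic or preserve $v$.

Finiteness of $\cY$ is needed in (b). Let $Z$ be constant, $Y$ geometric on $\cY=\mathbb N$, and $X$ the sum of $Y$ and independent standard normal noise. Utility $I(X;Y)$ can be approached, but attaining it requires $P(Y\in\cdot\mid U)=\Pi$. Since $\Pi$ has an atomless law, no $\mathbb N$-valued predictor does so. By (a), no revealed mixture does either.

\subsection{When Is the Trade-off Strict?}\label{sub:strict}

We call the trade-off \emph{strict} if $\Us(0)<u^\star_{XZ}$. To state the criterion we describe the coarsest predictions with full utility.

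If $\cY$ is infinite, the only \emph{Bayes prediction} is $\Pi$. If $|\cY|=k<\infty$, a predictor has only $k$ outputs and must quantize $\Pi$. In this case an \emph{optimal codebook} is a list $c=(c_1,\dots,c_k)$ of probability vectors minimizing
\[
\mathcal D(c):=\E\min_jD(\Pi\,\|\,c_j).
\]
We show that optimal codebooks exist and that, for each of them, the vector $Q_c\in\{c_1,\dots,c_k\}$ nearest to $\Pi$ is almost surely unique. These variables $Q_c$ are the Bayes predictions.

\begin{theorem}[Characterization of strict trade-offs]\label{thm:strict}
The minimum $v^\dagger\in[0,\infty]$ of $I(Q;Z\mid Y)$ over Bayes predictions $Q$ exists, and
\[
\Us(v)=u^\star_{XZ}\quad\Longleftrightarrow\quad v\ge v^\dagger .
\]
Thus the trade-off is strict if and only if no Bayes prediction is separated. If $\cY$ is infinite, then
\[
v^\dagger=I(\Pi;Z)-I(Y;Z),
\]
and $v^\dagger=0$ exactly when $P(Z\in\cdot\mid\Pi)=P(Z\in\cdot\mid Y)$ almost surely. If in addition $P_Y\ll\Pi$ almost surely, this is equivalent to $\Pi\perp Z$.
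\end{theorem}

The proof is in Appendix~\ref{app:strict}. In regression, then, separation costs utility exactly when the posterior carries more information about the group than the target does.

Under the hypotheses of \cite[Theorem 2.8]{xu}, strictness is the condition $u^\star_{XZ}>u^\star_X$ that appears there. Without them, predictors that ignore $Z$ need not be separated, and $u_X^\star$ need not be the best separated utility. Theorem~\ref{thm:strict} answers Xu's question for general laws with the cost measured against $u^\star_{XZ}$. It does not compare $\Us(0)$ with $u^\star_X$.

\section{The Price of Exact Separation}\label{sec:price}

We now study the utility gained by tolerating violation $v$,
\[
\Delta(v):=\Us(v)-\Us(0).
\]
In Sections~\ref{sub:rates} and~\ref{sub:constant}, $X$ is diffuse, $\cY$ and $\cZ$ are finite, and $k=|\cY|\ge2$. We write $p(y)$, $p(y,z)$ and $p(z\mid y)$ for probabilities under $P_{YZ}$, and assume that every label and every group has positive probability.

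\subsection{Sharp Rates}\label{sub:rates}

\begin{theorem}[Upper bounds for every law]\label{thm:upper}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $k=2$, then $\Delta(v)\le3\sqrt{v/\rho}$ for all $v\ge0$, where $\rho$ is the smallest positive $p(z\mid y)$.
\item For any $k$, there is a constant $C$, depending on the law, with $\Delta(v)\le C\sqrt v\log(1/v)$ for $0<v\le e^{-2}$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:upper}, repairs an almost separated predictor into an exactly separated one.

For the lower bound, call a family $(P_y)_{y\in\cY}$ of laws on $\cX$ \emph{regular} if its members are mutually absolutely continuous and the vector $(\log\frac{dP_y}{dP_{y_0}}(X))_y$ has connected support in $\R^k$ under $P_{y_0}$. Here $y_0$ is any fixed label. Nondegenerate Gaussian laws form a regular family.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
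\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $|\cZ|\ge2$. Fix $P_Y$ and atomless laws $P_{X\mid y,z}$, and let $p(z\mid y)$ range over strictly positive kernels. Then $\Us(0)$ does not depend on the kernel. Suppose that $\Us(0)>0$ and that $(P_{X\mid y,z_0})_y$ is regular for some group $z_0$. Then there is an affine hyperplane in $\R^k$ such that, whenever $(p(z_0\mid y))_y$ lies outside it,
\[
\liminf_{v\downarrow0}\Delta(v)/\sqrt v>0 .
\]
\item For every $k\ge3$ there is a law with two groups and $Z\perp Y$ for which
\[
\liminf_{v\downarrow0}\frac{\Delta(v)}{\sqrt v\log(1/v)}>0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the setting of (a), $\Delta(v)=v^{1/2+o(1)}$ for almost all group proportions, and $\Delta(v)=\Theta(\sqrt v)$ if $k=2$. The frontier then has a vertical tangent at $v=0$, so no finite penalty $\lambda$ makes a separated predictor maximize $u-\lambda v$. Part (b) shows that binary and multi-class problems have different worst-case rates.

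\subsection{The Leading Constant}\label{sub:constant}

On finite alphabets, the hypotheses of \cite[Theorem 2.8]{xu} are $X\perp Z\mid Y$ and $p(y,z)>0$ for all $y,z$. That theorem shows that utility above $u_X^\star$ requires some violation. For two labels we find how much.

\begin{theorem}[Square-root law with explicit constant]\label{thm:constant}
Let $\cY=\{0,1\}$, $X\perp Z\mid Y$, and $p(y,z)>0$ for all $y,z$. Suppose the two laws $P_{X\mid y}$ are distinct and form a regular family. For a predictor $U=f(X)$ with utility $u_X^\star$ and posterior $q(y\mid j)=P(Y=y\mid U=j)$, put
\[
w_y:=p(y)\operatorname{Var}\bigl(\log q(y\mid U)\mid Y=y\bigr),\qquad
\Gamma(f):=\Biggl(\sum_z\Bigl(\sum_y\frac{w_y}{p(z\mid y)}\Bigr)^{-1}\Biggr)^{-1}-\sum_yw_y .
\]
Let $\Gamma^\star$ be the supremum of $\Gamma(f)$ over these predictors. Then
\[
\Us(v)=u_X^\star+\sqrt{2\Gamma^\star v}+o(\sqrt v)\qquad(v\downarrow0),
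\]
and $\Gamma^\star>0$ if and only if $Y$ and $Z$ are dependent.
\end{theorem}

The proof is in Appendix~\ref{app:constant}. The constant uses only the table $p(y,z)$ and the confusion matrices of the best $X$-only classifiers.

\subsection{The Gaussian Frontier}

Let $(X,Y,Z)$ be jointly Gaussian vectors with nonsingular covariance. Invertible affine changes of each variable, and subtraction of a linear function of $Z$ from $X$, preserve the attainable sets. So we may assume
\[
(X,Z)=HY+\xi,
\]
where $Y\in\R^d$ and $\xi=(\xi_X,\xi_Z)$ are independent standard normal vectors.

\begin{theorem}[Gaussian frontier]\label{thm:gauss}
Write $A_{ZZ}$ for the block of a symmetric matrix $A$ indexed by the coordinates of $Z$. Then
\[
\Us(v)=\max\Bigl\{\tfrac12\log\det(\mathrm{Id}+H^\top AH):\ 0\preceq A\preceq\mathrm{Id},\ \det(\mathrm{Id}-A_{ZZ})\ge e^{-2v}\Bigr\}.
\]
Suppose $d=1$, and that $T:=e^{2I(Z;Y)}-1$ and $S:=e^{2I(X,Z;Y)}-1-T$ are positive. Then
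\[
\Us(v)=\tfrac12\log\Bigl(1+\bigl(\sqrt S\,e^{-v}+\sqrt T\sqrt{1-e^{-2v}}\bigr)^2\Bigr)
\qquad\text{for }0\le v\le\tfrac12\log(1+T/S),
\]
a linear predictor attains this value, and $\Us$ is constant for larger $v$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. In the scalar case $\Delta(v)\sim\sqrt{2STv}/(1+S)$, so the square-root law holds here too.

\section{Conclusion}

We identified the randomized separation-utility region exactly, proved that its frontier is attained in classification, and characterized strict trade-offs through the posterior. Near exact separation, we found the sharp worst-case order of the utility gain for every finite number of labels.

\textbf{Open challenges.}
\emph{Multi-class constants:} Theorem~\ref{thm:constant} uses smoothness of the ROC region, and we have no general analogue for $k\ge3$.
\emph{Continuous variables:} our rate bounds need finite $\cY$ and $\cZ$. It remains to find general conditions under which the Gaussian rate persists.

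\begin{thebibliography}{99}\small
\bibitem{banerjee} A. Banerjee, S. Merugu, I. Dhillon, J. Ghosh. Clustering with Bregman divergences. \emph{JMLR} 6, 2005.
\bibitem{benger} E. Benger, K. Ligett. Mapping the tradeoffs and limitations of algorithmic fairness. \emph{FORC}, 2025.
\bibitem{chechik} G. Chechik, A. Globerson, N. Tishby, Y. Weiss. Information bottleneck for Gaussian variables. \emph{JMLR} 6, 2005.
\bibitem{chouldechova} A. Chouldechova. Fair prediction with disparate impact. \emph{Big Data} 5, 2017.
\bibitem{chzhen} E. Chzhen, N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. \emph{Ann. Statist.} 50, 2022.
\bibitem{dembo} A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inf. Theory} 37, 1991.
\bibitem{dww} A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.} 1, 1951.
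\bibitem{ekrem} E. Ekrem, S. Ulukus. An outer bound for the vector Gaussian CEO problem. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{ghassami} A. Ghassami, S. Khodadadian, N. Kiyavash. Fairness in supervised learning: an information theoretic approach. arXiv:1801.04378, 2018.
\bibitem{graf} S. Graf, H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem{hardt} M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. \emph{NeurIPS}, 2016.
\bibitem{kechris} A. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{kleinberg} J. Kleinberg, S. Mullainathan, M. Raghavan. Inherent trade-offs in the fair determination of risk scores. \emph{ITCS}, 2017.
\bibitem{kolchinsky} A. Kolchinsky. Partial information decomposition: redundancy as information bottleneck. arXiv:2405.07665, 2024.
\bibitem{liu} T. Liu, P. Viswanath. An extremal inequality motivated by multiterminal information-theoretic problems. \emph{IEEE Trans. Inf. Theory} 53, 2007.
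\bibitem{pw} Y. Polyanskiy, Y. Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{rassouli} B. Rassouli, D. G\"und\"uz. On perfect privacy. \emph{IEEE J. Sel. Areas Inf. Theory} 2, 2021.
\bibitem{rubin} H. Rubin, O. Wesler. A note on convexity in Euclidean $n$-space. \emph{Proc. AMS} 9, 1958.
\bibitem{schmeidler} D. Schmeidler. Fatou's lemma in several dimensions. \emph{Proc. AMS} 24, 1970.
\bibitem{woodworth} B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. \emph{COLT}, 2017.
\bibitem{xu} S. Xu. Separation-utility Pareto frontier: an information-theoretic characterization. arXiv:2602.04408, 2026.
\bibitem{zamani} A. Zamani, A. \"Ozg\"ur, M. Skoglund. An information geometric approach to fairness with equalized odds constraint. arXiv:2512.00135, 2025.
\bibitem{zhao} H. Zhao, C. Dan, B. Aragam, T. Jaakkola, G. Gordon, P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. \emph{JMLR} 23, 2022.
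\end{thebibliography}

\appendix

\section{Appendix to Section~\ref{sec:exact}}

\subsection{Cited Results}

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Purification} \cite{dww}. Let $\mu_y$ be finitely many finite atomless measures. The matrices $(\mu_y(g=j))_{j,y}$, with $g$ a measurable map into $\{1,\dots,k\}$, form a compact convex set. It contains $(\int\phi_j\,d\mu_y)_{j,y}$ whenever the measurable functions $\phi_j\ge0$ sum to one.
\item \emph{Fatou's lemma in $\R^n$} \cite{schmeidler}. Let $G_m$ be uniformly bounded random vectors whose means converge. There is a random vector $G$, almost surely a limit point of $(G_m)$, with $\E G=\lim\E G_m$. (Apply Schmeidler's inequality to the nonnegative vectors $(C\one+G_m,C\one-G_m)$.)
\item \emph{Measurable selection} \cite[Theorems 18.1 and 21.10]{kechris}. Let $\Theta$ be Polish and let $E\subseteq\cZ\times\Theta$ be Borel with $P_Z$-almost all sections nonempty. Some Borel map $\theta$ has $(z,\theta(z))\in E$ for almost all $z$.
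\item \emph{Limits of information} \cite[Chapter 4]{pw}. On Polish spaces, mutual information is lower semicontinuous under weak convergence of joint laws. If $U_n$ quantizes $U$ along refining finite partitions that generate the Borel sets, then $I(U_n;V)\to I(U;V)$ for every $V$.
\item \emph{Stam's inequality} \cite{dembo}. A smooth density on $\R^d$ with finite variance and finite Fisher information matrix $J$ has differential entropy at least $\frac d2\log(2\pi e)-\frac12\log\det J$. (This is the usual trace form in coordinates where $J=\mathrm{Id}$.)
\end{enumerate}

Since $u+v=I(U;Y,Z)$, (F4) shows that finite quantizations approximate both coordinates. For discrete $U,Y$ and any kernels $q,W$, we also use the standard bounds
\begin{equation}\label{eq:var}
u(U)\ge H(Y)+\E\log q(Y\mid U),\qquad v(U)\le\E\,D\bigl(P_{U\mid Y,Z}\,\|\,W(\cdot\mid Y)\bigr).
\end{equation}
They are equalities for $q=P_{Y\mid U}$ and $W=P_{U\mid Y}$.

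\subsection{Proof of Theorem~\ref{thm:region}}\label{app:region}

\begin{proof}
\textit{Step 1 (Barycenters).}
Let $s(n)$ be the coordinate pair of $f(X,Z,n)$. As in \cite{xu}, the chain rule shows that $(N,f(X,Z,N))$ has coordinates $\E s(N)$. Finite-valued $N$ gives $\conv(\Sd)\subseteq\Sr$.

Conversely, if $\E s(N)$ is finite, then $s(N)\in\Sd$ almost surely. The mean $m$ of an integrable random vector $s$ in a convex set $C\subseteq\R^n$ belongs to $C$. Indeed, otherwise some $a\ne0$ has $a\cdot(x-m)\ge0$ on $C$. Then $a\cdot(s-m)=0$ almost surely, and induction on the dimension, within this hyperplane, gives $m\in C$. This proves (a).

\textit{Step 2 (One group at a time).}
Let $\cY=\{1,\dots,k\}$ and $\mu_z=P_{X\mid Z=z}$, and fix a Borel version $\Pi_y(x,z)$ of the posterior. For Borel $g:\cX\to\cY$, define
\[
M(z,g)_{j,y}:=\int\one\{g(x)=j\}\,\Pi_y(x,z)\,\mu_z(dx).
\]
The set $K(z)$ of these matrices is compact. Indeed, it is the sum of the contribution of the atomless part of $\mu_z$, compact by (F1), and that of the atoms, a continuous image of a countable product of copies of $\cY$.

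\textit{Step 3 (Gluing the groups).}
We claim that every Borel map with $M(z)\in K(z)$ almost everywhere equals $M(z,f(\cdot,z))$ almost everywhere for some Borel $f$. Fix a countable algebra generating the Borel sets of $\cX$. List as $g_1,g_2,\dots$ the maps $\cX\to\cY$ whose level sets lie in it. For $\theta\in\mathbb N^{\mathbb N}$, put $f_\theta(x)=\limsup_ng_{\theta_n}(x)$, which is jointly Borel.

For each $z$, every Borel $g$ is a $\mu_z$-almost everywhere limit of listed maps, so it agrees $\mu_z$-almost everywhere with some $f_\theta$. Thus (F3) applies to the Borel set $\{(z,\theta):M(z,f_\theta)=M(z)\}$. Take $f(x,z)=f_{\theta(z)}(x)$.

\textit{Step 4 (Compactness).}
For a joint probability matrix $M$ of $(U,Y)$, let $\iota(M)$ be its mutual information and $\eta(M)$ its conditional entropy $H(U\mid Y)$. Both functions are bounded and continuous. A predictor with group-wise matrices $M(z)$ has
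\[
u=\iota(\E M(Z)),\qquad v=\eta(\E M(Z))-\E\,\eta(M(Z)).
\]
Take a sequence of predictors with matrices $M_m(z)$, and pass to a subsequence along which the means of $G_m=(M_m,\eta(M_m))$ converge. Apply (F2) on $(\cZ,P_Z)$. By Step 2 and continuity of $\eta$, the resulting $G$ has the form $(M,\eta(M))$ with $M(z)\in K(z)$ almost everywhere. Step 3 gives a deterministic predictor with these matrices, and its coordinates are the limit along the subsequence. Hence $\Sd$ is compact, and so is its convex hull $\Sr$.

\textit{Step 5 (Two predictors).}
A maximizer of $u'$ over $\Sr\cap\{v'\le v\}$ exists and is not interior to $\Sr$. It therefore lies on a supporting line. That line meets $\Sr$ in a point or segment whose endpoints are extreme, and so belong to $\Sd$. If $v=0$, each component of positive weight is separated, and we keep the best one. This proves (b).

\textit{Step 6 (Infinitely many outputs).}
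For (c), it suffices by (F4) to approximate any $U\in\{1,\dots,m\}$ with $U\perp Y\mid(X,Z)$. Identify its values with distinct points of $\cY$, and identify $\cX$ with a Borel subset of $[0,1]$. Let $V=F_Z(X)$, where $F_z$ is the distribution function of $\mu_z$. Since $X$ is diffuse, $V$ is uniform given $Z$, and $(V,Z)$ determines $X$ almost surely. Since $I(V;Y\mid Z)<\infty$, the law of $V$ given $(Y,Z)$ almost surely has a density.

Write $c_j(V,Z)=P(U\le j\mid X,Z)$, and define the deterministic predictors
\[
U_n:=\min\{j:\operatorname{frac}(nV)<c_j(V,Z)\}.
\]
For $\psi\in L^1[0,1]$ and measurable $c:[0,1]\to[0,1]$,
\[
\int_0^1\psi(t)\,\one\{\operatorname{frac}(nt)<c(t)\}\,dt\longrightarrow\int_0^1\psi(t)c(t)\,dt .
\]
This is clear for constant $c$ and step functions $\psi$. It extends to all $\psi$ by density, then to simple $c$, and then to all $c$ by uniform approximation from above and below. Consequently $P_{U_n\mid Y,Z}\to P_{U\mid Y,Z}$ almost surely. By bounded convergence, $H(U_n)$, $H(U_n\mid Y)$ and $H(U_n\mid Y,Z)$ tend to the corresponding entropies of $U$. Hence both coordinates converge.
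\end{proof}

\subsection{Proof of Theorem~\ref{thm:strict}}\label{app:strict}

\begin{proof}
Write $I_0=I(X,Z;Y)$ and $\Pi_U=P(Y\in\cdot\mid U)$. Every predictor satisfies
\begin{equation}\label{eq:gap}
I_0-u(U)=I(X,Z;Y\mid U)=\E\,D(\Pi\,\|\,\Pi_U).
\end{equation}

\textit{Step 1 (Optimal codebooks).}
Let $\cY$ be finite. This step is the usual centroid argument from quantization \cite{banerjee,graf}. For a deterministic $U$ and a codebook $c$,
\[
\E\,D(\Pi\,\|\,c_U)=I_0-u(U)+\E\,D(\Pi_U\,\|\,c_U).
\]
Minimizing over $U$ and $c$ in either order gives $\inf\mathcal D=I_0-u^\star_{XZ}$. Two consequences follow. If $u(U)=u^\star_{XZ}$, then the vectors $P(Y\in\cdot\mid U=j)$, chosen arbitrarily for unused $j$, form an optimal codebook, and $U$ selects a nearest codeword. Such a $U$ exists by Theorem~\ref{thm:region}(b). Conversely, if $c$ is optimal and $U$ selects a nearest codeword, then $u(U)=u^\star_{XZ}$ and $\Pi_U=c_U$. The latter says that
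\[
\E[(\Pi-c_j)\one\{U=j\}]=0\quad\text{for all }j.
\]

Suppose $c_i\ne c_j$ are both nearest on an event $E$ of positive probability. Compare two nearest-codeword rules that agree off $E$ and equal $i$ and $j$, respectively, on $E$. Subtracting their identities gives $c_i=\E[\Pi\mid E]=c_j$, a contradiction. So $Q_c$ is well defined.

\textit{Step 2 (Finite $\cY$).}
By Step 1, every deterministic $U$ with full utility determines some $Q_c$, so $v(U)\ge v(Q_c)$. Each $Q_c$ is in turn equivalent to a deterministic predictor with full utility, namely the smallest nearest index. Thus $v^\dagger$ is the least violation among points of $\Sd$ with full utility, which exists by compactness. By Theorem~\ref{thm:region}(b), $\Us(v)=u^\star_{XZ}$ exactly when a finite mixture has full utility and violation at most $v$. All its components then have full utility, and one has violation at most $v$. This proves the equivalence.

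\textit{Step 3 (Infinite $\cY$).}
Finite quantizations of $\Pi$ are deterministic predictors. Their violations are at most $v^\dagger$, and their utilities approach $I(\Pi;Y)=I_0$. Hence $u^\star_{XZ}=I_0$, and $\Us(v)=I_0$ for $v\ge v^\dagger$.

Conversely, suppose $\Us(v)=I_0$. Choose predictors with $u(U_n)\to I_0$ and $\limsup v(U_n)\le v$. By \eqref{eq:gap} and Pinsker's inequality, the total variation distance between $\Pi_{U_n}$ and $\Pi$ tends to zero in probability. So $(\Pi_{U_n},Y,Z)\to(\Pi,Y,Z)$ in law, where measures on $\cY$ carry the weak topology. By (F4) and data processing,
\[
I_0+v^\dagger=I(\Pi;Y,Z)\le\liminf_nI(U_n;Y,Z)\le I_0+v .
\]

\textit{Step 4 (Equivalent forms).}
The definition of $\Pi$ gives $Y\perp Z\mid\Pi$. Therefore $I(\Pi;Z)=I(\Pi,Y;Z)=I(Y;Z)+v^\dagger$, where $I(Y;Z)\le I_0<\infty$. It also gives $P(Z\in\cdot\mid\Pi,Y)=P(Z\in\cdot\mid\Pi)$. So $\Pi$ is separated exactly when $P(Z\in\cdot\mid\Pi)=P(Z\in\cdot\mid Y)$ almost surely.

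If $P_Y\ll\Pi$ almost surely, this identity between a function of $\Pi$ and a function of $Y$ also holds under the product of their laws. Both functions are then constant, so $\Pi\perp Z$. Conversely, $\Pi\perp Z$ gives $v^\dagger\le I(\Pi;Z)=0$.
\end{proof}

\section{Appendix to Section~\ref{sec:price}}

When $\cY,\cZ$ are finite and $X$ is diffuse, (F1) applies in each group. It replaces any rule with $k$ outputs and private coins by a deterministic predictor with the same law of $(U,Y,Z)$. We use such rules freely below.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
A bound $u\le\Us(0)+\omega(v)$ on $\Sd$, with $\omega$ concave and nondecreasing, extends to $\Sr$ by Jensen's inequality and gives $\Delta\le\omega$. So fix $U=f(X,Z)$ with coordinates $(v,u)$.

\textit{Step 1 (A Hellinger estimate).}
For a positive $2\times2$ array $a$ with Euclidean norm at most one, put $q_{jy}=a_{jy}^2/\sum_{y'}a_{jy'}^2$ and $G(a)=-\sum a_{jy}^2\log q_{jy}$. Then $\partial G/\partial a_{jy}=-2a_{jy}\log q_{jy}$. Since $q\log^2q\le4/e^2$ on $[0,1]$,
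\[
|\nabla G|^2=4\sum_j\Bigl(\sum_{y'}a_{jy'}^2\Bigr)\sum_yq_{jy}\log^2q_{jy}\le32/e^2<9 .
\]
Now $G(\sqrt P)$ is $H(Y\mid U)$ under the joint law $P$. By continuity, any two $2\times2$ joint laws with the same $Y$-marginal have mutual informations differing by at most $3\,|\sqrt P-\sqrt{P'}|$.

\textit{Step 2 (Binary repair).}
Let $\cY=\{0,1\}$. Put $r_y=P(U=1\mid y)$, and $r_{yz}=P(U=1\mid y,z)$ when $p(y,z)>0$. After relabeling outputs, $r_0\le r_1$. Let $\alpha=\max_zr_{0z}$ and $\beta=\min_zr_{1z}$. Define $r'=(\alpha,\beta)$ if $\alpha\le\beta$, and $r'_0=r'_1=\max(r_0,\beta)$ otherwise. In both cases $r'_y$ lies between $r_y$ and some $r_{yz}$.

Every group can realize the rates $r'$. A coin suffices if $r'_0=r'_1$ or if the group contains only one label. Otherwise $r_{0z}\le\alpha<\beta\le r_{1z}$. The affine map $\varphi$ with $\varphi(r_{0z})=\alpha$ and $\varphi(r_{1z})=\beta$ then has slope in $[0,1]$ and maps $[0,1]$ into itself, and we output $1$ with probability $\varphi(U)$.

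The repaired predictor is separated. Squared Hellinger distance between Bernoulli laws grows as one parameter moves away from the other, and it is at most relative entropy. So the old and new joint laws satisfy
\[
|\sqrt P-\sqrt{P'}|^2\le\sum_yp(y)\max_zD\bigl(\mathrm{Ber}(r_{yz})\,\|\,\mathrm{Ber}(r_y)\bigr)\le v/\rho .
\]
Step 1 now gives (a).

\textit{Step 3 (A common subspace).}
Let $k$ be arbitrary. Constants below depend only on the law. Put $\cY_z=\{y:p(y,z)>0\}$, and for bounded measurable $\phi$ let
\[
A_z\phi:=\bigl(\E[\phi(X)\mid y,z]\bigr)_{y\in\cY_z}.
\]
The range of $A_z$ is finite-dimensional, so on it $A_z$ has a linear right inverse $R_z$ that is bounded for the supremum norm. Define
\[
L_z:=\{\ell\in\R^k:\ell|_{\cY_z}\in\operatorname{range}A_z\},\qquad L:=\bigcap_zL_z .
\]
Let $\pi$ be the orthogonal projection onto $L$, and note that $\one\in L$. The function $\sum_z\operatorname{dist}(\cdot,L_z)$ is invariant under translation by $L$ and is a norm on $L^\perp$. Hence $|\ell-\pi\ell|\le C\sum_z\operatorname{dist}(\ell,L_z)$ for all $\ell$.

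For each output $j$, let $\ell_j=(P(U=j\mid y))_y$ and $\ell_{jz}=A_z\one\{f(\cdot,z)=j\}$. Pinsker's inequality gives $\ell_j|_{\cY_z}-\ell_{jz}=O(\sqrt v)$, and therefore $\ell_j-\pi\ell_j=O(\sqrt v)$. The vectors
\[
d_{jz}:=(\pi\ell_j)|_{\cY_z}-\ell_{jz}
\]
lie in the range of $A_z$ and satisfy $\sum_jd_{jz}=0$. Moreover $\|R_zd_{jz}\|_\infty\le s:=C'\sqrt v$ for a suitable $C'$.

\textit{Step 4 (Multi-class repair).}
Let $U'$ equal $j$ with probability
\[
\frac{\one\{f(x,z)=j\}+(R_zd_{jz})(x)+s}{1+ks}.
\]
These numbers are nonnegative and sum to one. For $y\in\cY_z$ we get $P(U'=j\mid y,z)=((\pi\ell_j)(y)+s)/(1+ks)$, so $U'$ is separated. The laws of $(U',Y)$ and $(U,Y)$ differ entrywise by $O(\sqrt v)$. For $a,b\in[0,1]$ with $|a-b|\le\delta\le1/e$, we have $|a\log a-b\log b|\le\delta\log(1/\delta)$. Thus
\[
u\le\Us(0)+C''\sqrt v\log(1/v)
\]
for all $v$ below a threshold depending only on the law. The function equal to $\sqrt v\log(1/v)$ on $[0,e^{-2}]$ and constant afterwards is concave and nondecreasing. Since $u\le\log k$, a large multiple of it serves as $\omega$. This proves (b).
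\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first show that a fixed rule can be a best response for only a thin set of label weights.

\begin{lemma}[Few weights support a rule]\label{lem:thin}
Let $(P_y)$ be regular. Let $f:\cX\to\cY$ have a channel $W(j\mid y)=P_y(f=j)$ with positive mutual information under $P_Y$. Let $J$ be the set of outputs it uses, $q(y\mid j)$ the resulting posterior, and $a_j(y)=\log q(y\mid j)$. For $b\in(0,\infty)^k$ and $g:\cX\to J$, put
\[
\Psi_b(g):=\sum_yb_y\int a_{g(x)}(y)\,P_y(dx).
\]
Then $B_f:=\{b:f\text{ maximizes }\Psi_b\}$ is convex and has empty interior.
\end{lemma}

\begin{proof}
Mutual absolute continuity makes each $a_j$, $j\in J$, finite. Convexity holds because $\Psi_b$ is linear in $b$. Suppose $B_f$ contains a nonempty open set $O$. Let $\lambda(x)$ be the log-likelihood ratio vector, and define the closed sets
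\[
C_j:=\Bigl\{\lambda\in\R^k:\sum_yb_ye^{\lambda_y}\bigl(a_j(y)-a_i(y)\bigr)\ge0\text{ for all }i\in J,\ b\in O\Bigr\}.
\]
A maximizer of $\Psi_b$ maximizes the integrand almost everywhere. Using countably many $b$ dense in $O$, we get $\lambda(x)\in C_{f(x)}$ almost everywhere. So the sets $C_j$ cover the support of $\lambda(X)$, and each one meets it.

If $\lambda\in C_i\cap C_j$, then $\sum_yb_ye^{\lambda_y}(a_j(y)-a_i(y))$ vanishes for all $b\in O$, so $a_i=a_j$. Since the support is connected, all the $a_j$ coincide. The channel then carries no information, a contradiction.
\end{proof}

\begin{proof}[Proof of part (a)]
For strictly positive $p(z\mid y)$, a predictor is separated exactly when all groups share one channel $W$. Neither this condition nor the resulting utility involves $p(z\mid y)$. So one deterministic $f$ attains $\Us(0)$ for all these kernels.

Apply Lemma~\ref{lem:thin} to $f_0=f(\cdot,z_0)$. The convex set $B_{f_0}$ lies in an affine hyperplane. Suppose $b=(p(y)p(z_0\mid y))_y$ is outside it, and choose $g$ with $\sigma:=\Psi_b(g)-\Psi_b(f_0)>0$. In group $z_0$, use $g$ with probability $\varepsilon$ and $f_0$ otherwise. Keep the other groups unchanged.

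By \eqref{eq:var} with the old $q$, the utility is at least $\Us(0)+\sigma\varepsilon$. The channel of group $z_0$ moves by $O(\varepsilon)$ and stays supported on $J$, where $W$ is positive. By \eqref{eq:var} and $D\le\chi^2$, the violation is at most $C\varepsilon^2$. Thus $\Delta(C\varepsilon^2)\ge\sigma\varepsilon$ for $0<\varepsilon\le1$.
\end{proof}

\begin{proof}[Proof of part (b)]
\textit{Step 1 (The law).}
Give two labels $+$ and $-$ probability $1/4$ each, and split the remaining mass equally among the other $k-2$ labels. Put $B=\one\{Y\in\{+,-\}\}$. Let $Z$ be uniform on $\{1,2\}$ and independent of $Y$. Set
\[
\gamma=1/100,\qquad s(t)=\gamma\bigl(1+\log(1/t)\bigr),\qquad\text{so that }\int_0^1s(t)\,dt=2\gamma .
\]
Group 2 observes $B$. Group 1 observes a point of $\{\mathsf a,\mathsf r\}\cup(0,1)$ with the following law.
\[
\begin{array}{c|ccc}
&\text{mass at }\mathsf a&\text{density on }(0,1)&\text{mass at }\mathsf r\\\hline
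Y=+&1-2\gamma&s(t)&0\\
Y=-&1-2\gamma&s(t)-\gamma&\gamma\\
B=0&0&0&1
\end{array}
\]
Append an independent uniform variable to make $X$ diffuse.

\textit{Step 2 (Separated predictors).}
Let $\phi_j(x)$ be the probability of output $j$ in group 1. Group 2 cannot distinguish labels with the same $B$, so a separated channel depends only on $B$. Comparing $+$ with $-$ in group 1 forces $\phi_j(\mathsf r)=\int_0^1\phi_j$. The output laws given $B=0$ and $B=1$ are then
\[
W_0(j)=\int_0^1\phi_j(t)\,dt,\qquad W_1(j)=(1-2\gamma)\phi_j(\mathsf a)+\int_0^1\phi_j(t)s(t)\,dt .
\]
Conversely, every kernel $\phi$ on $\{\mathsf a\}\cup(0,1)$ gives a separated predictor in this way, because group 2 can sample from $W_B$. Its utility is $\log2-H(B\mid U)$.

Take an optimal $\phi$, which exists by Theorem~\ref{thm:region}(b). Discard unused outputs and merge those with equal ratios $R_j=W_1(j)/W_0(j)\in[\gamma,\infty]$. This preserves utility. With $\ell_j(t)=\log(1+R_j)+s(t)\log(1+1/R_j)$,
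\[
2H(B\mid U)=\sum_j\Bigl[(1-2\gamma)\phi_j(\mathsf a)\log(1+1/R_j)+\int_0^1\phi_j(t)\ell_j(t)\,dt\Bigr].
\]
If we change $\phi$ but keep the $R_j$, the right side bounds twice the new conditional entropy from above, by \eqref{eq:var}. So optimality forces $\mathsf a$ to go to the output with the largest ratio, which we call $1$. It also forces almost every $t$ to go only to minimizers of $\ell_j(t)$.

\textit{Step 3 (Output $1$ never occurs when $B=0$).}
Let $\alpha=W_0(1)$, and let $h_2$ be binary entropy. The kernel that only reports whether $x=\mathsf a$ has conditional entropy $0.51\,h_2(1/51)<0.05$. On the other hand, $h_2(q)\ge2\log2\cdot\min(q,1-q)$ gives $H(B\mid U)\ge\log2\cdot\min(\alpha,0.98)$. Hence $\alpha<1/4$.

Suppose $\alpha>0$, and put $\Lambda=\log(1/\alpha)>1$. Then $\phi_1(t)>0$ on a set of $t\ge\alpha/2$ of positive measure. Some output $j$ has $\gamma\le R_j\le1$. On that set,
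\[
\ell_1(t)\ge\log(0.98/\alpha)\ge\Lambda-0.03,\qquad
\ell_j(t)\le\log2+\gamma(1+\log2+\Lambda)\log101\le0.78+0.05\Lambda .
\]
So $\ell_1(t)>\ell_j(t)$, contradicting Step 2. Thus $\alpha=0$ and $R_1=\infty$. The other ratios are finite, so $\delta:=\min_{j\ne1}\log(1+1/R_j)>0$.

\textit{Step 4 (The perturbation).}
In group 1, send every $t<\varepsilon$ to output $1$ and change nothing else. The output law is still $W_0$ when $B=0$. Let $W^\varepsilon_\pm$ be the output laws given $Y=\pm$. Let group 2 sample from $W_0$ when $B=0$ and from $W^\varepsilon_+$ when $B=1$.

The groups now differ only when $Y=-$. The two densities in the table differ by $\gamma$, so $|W^\varepsilon_+(j)-W^\varepsilon_-(j)|\le\gamma\varepsilon$. Also $W^\varepsilon_+(j)\to W_1(j)>0$. By \eqref{eq:var} and $D\le\chi^2$, the violation is at most $C\varepsilon^2$ for small $\varepsilon$.

For both labels $\pm$ and in both groups, mass at least $\int_0^\varepsilon(s-\gamma)\ge\gamma\varepsilon\log(1/\varepsilon)$ has moved from other outputs to output $1$. Apply \eqref{eq:var} to $I(U;B)\le I(U;Y)$ with the old posterior. For small $\varepsilon$ it gives
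\[
\Delta(C\varepsilon^2)\ge\tfrac12\delta\gamma\,\varepsilon\log(1/\varepsilon).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

\begin{proof}
\textit{Step 1 (The ROC region).}
Let $K$ be the set of rate pairs $r=(P(f(X)=1\mid y))_{y=0,1}$. It is compact and convex by (F1). It has nonempty interior because it contains the diagonal and the two laws differ. Let $F(r)$ be the mutual information of the channel $r$.

Since $X\perp Z\mid Y$, a deterministic predictor amounts to a choice of $r^z\in K$ for each group. Its utility is $F(\bar r)$, where $\bar r_y=\sum_zp(z\mid y)r^z_y$. In particular $\Us(0)=u_X^\star=\max_KF>0$.

Let $r^*$ be a maximizer, realized by $f$. Mutual absolute continuity gives $r^*\in(0,1)^2$. The gradient $g=\nabla F(r^*)$ has nonzero entries
\[
g_y=p(y)\log\frac{q(y\mid1)}{q(y\mid0)},\qquad\text{and}\qquad w_y=\tau_yg_y^2\quad\text{with }\tau_y:=\frac{r^*_y(1-r^*_y)}{p(y)} .
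\]
The normal cone $\mathcal N$ of $K$ at $r^*$ contains $g$ and contains no line. In Lemma~\ref{lem:thin}, $b\in B_f$ exactly when $(b_yg_y/p(y))_y\in\mathcal N$. If $\mathcal N$ were larger than the ray through $g$, it would have interior points arbitrarily near $g$, contradicting the lemma. The tangent cone of $K$ at $r^*$ is therefore a half-plane, and
\begin{equation}\label{eq:tangent}
\operatorname{dist}(r^*+td,K)=o(t)\quad\text{as }t\downarrow0,\text{ whenever }g\cdot d=0 .
\end{equation}
Write $\delta^z=r^z-\bar r$. As all $r^z$ tend to $r^*$, Taylor's formula gives
\begin{equation}\label{eq:quad}
v=\bigl(\tfrac12+o(1)\bigr)\sum_{y,z}p(z\mid y)\,(\delta^z_y)^2/\tau_y .
\end{equation}

\textit{Step 2 (Group weights).}
Put $m_z=\sum_yw_y/p(z\mid y)$ and $\theta_z=m_z^{-1}/\sum_{z'}m_{z'}^{-1}$. Direct expansion shows that $\Gamma=\Gamma(f)$ satisfies
\begin{equation}\label{eq:gamma}
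\Gamma=\sum_{y,z}w_y\frac{(\theta_z-p(z\mid y))^2}{p(z\mid y)},\qquad
\Gamma=\sum_yw_y\Bigl(\frac{\theta_z}{p(z\mid y)}-1\Bigr)\quad\text{for each }z .
\end{equation}
Since $w_y>0$, the first identity shows that $\Gamma=0$ forces $Y\perp Z$. Conversely, $Y\perp Z$ gives $\theta=P_Z$ and $\Gamma=0$. The $w_y$ are bounded on the compact set of maximizers, so $\Gamma^\star<\infty$.

\textit{Step 3 (Upper bound).}
Consider deterministic predictors with $0<v\to0$ and $u\ge u_X^\star$. By Pinsker's inequality and compactness, along a subsequence all $r^z$ tend to one maximizer $r^*$. For each $z$, smoothness of $F$ near $r^*$ and \eqref{eq:quad} give
\[
u-u_X^\star\le F(\bar r)-F(r^z)=-g\cdot\delta^z+o(\sqrt v).
\]
Average with weights $\theta_z$ and use $\sum_zp(z\mid y)\delta^z_y=0$. By Cauchy--Schwarz, \eqref{eq:quad} and \eqref{eq:gamma},
\[
u-u_X^\star\le-\sum_{y,z}\bigl(\theta_z-p(z\mid y)\bigr)g_y\delta^z_y+o(\sqrt v)\le\sqrt{2\Gamma v}+o(\sqrt v).
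\]
Hence for each $\epsilon>0$ there is $v_\epsilon>0$ such that $u-u_X^\star\le(\sqrt{2\Gamma^\star}+\epsilon)\sqrt v$ on $\Sd\cap\{v\le v_\epsilon\}$. Adding $(v/v_\epsilon)\log2$ gives a concave increasing bound on all of $\Sd$, and so on $\Sr$. This proves the upper bound.

\textit{Step 4 (Lower bound).}
Fix a maximizer with $\Gamma>0$. Define
\[
d^z_y=-\tau_yg_y\Bigl(\frac{\theta_z}{p(z\mid y)}-1\Bigr),\qquad e=\Gamma g/|g|^2 .
\]
Then $\sum_zp(z\mid y)d^z_y=0$, and $g\cdot(e+d^z)=0$ by \eqref{eq:gamma}. By \eqref{eq:tangent}, there are points $r^z=r^*+t(e+d^z)+o(t)$ in $K$. They have $\bar r=r^*+te+o(t)$, so
\[
u=u_X^\star+\Gamma t+o(t),\qquad v=\tfrac12\Gamma t^2+o(t^2).
\]
Thus $\liminf_{v\downarrow0}\Delta(v)/\sqrt v\ge\sqrt{2\Gamma}$. Take the supremum over maximizers. If $\Gamma^\star=0$, the lower bound is just $\Delta\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

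\begin{proof}
\textit{Step 1 (Converse).}
By (F4) and Theorem~\ref{thm:region}(c), finite-valued deterministic predictors have coordinates dense in $\overline{\Sr}$. Take one, and put
\[
m=\E[\xi\mid U,Y],\qquad A=\E[mm^\top].
\]
Then $\E\operatorname{Cov}(\xi\mid U,Y)=\mathrm{Id}-A$, so $0\preceq A\preceq\mathrm{Id}$. The Gaussian maximum-entropy bound gives
\[
v=h(\xi_Z)-h(\xi_Z\mid U,Y)\ge-\tfrac12\log\det(\mathrm{Id}-A_{ZZ}).
\]
Differentiating under the Gaussian integral gives
\[
\nabla_y\log P(U=j\mid Y=y)=H^\top\E[\xi\mid U=j,Y=y].
\]
The density of $Y$ given $U$ therefore has score $H^\top m-Y$. Since $\E[mY^\top]=\E[\xi Y^\top]=0$, its Fisher information matrix averages to $\mathrm{Id}+H^\top AH$. By (F5) and concavity of $\log\det$,
\[
u=h(Y)-h(Y\mid U)\le\tfrac12\log\det(\mathrm{Id}+H^\top AH).
\]
The matrices $A$ range over a compact set, so the two bounds pass to $\overline{\Sr}$.

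\textit{Step 2 (Achievability).}
Given a feasible $A$, take an independent standard normal $\xi'$ and set
\[
U=A^{1/2}(HY+\xi)+(\mathrm{Id}-A)^{1/2}\xi' .
\]
Then $U-A^{1/2}HY$ is standard normal and independent of $Y$, and $\operatorname{Cov}(\xi\mid U,Y)=\mathrm{Id}-A$. Both bounds of Step 1 are equalities. By Theorem~\ref{thm:region}(c), this point belongs to $\overline{\Sr}$.

\textit{Step 3 (Scalar target).}
If $d=1$, then $H=\sqrt S\,e_X+\sqrt T\,e_Z$ for unit vectors $e_X,e_Z$ in the two coordinate blocks. Choose $\vartheta\in[0,\pi/2)$ with $\cos\vartheta=e^{-v}$. The stated range of $v$ is $\tan\vartheta\le\sqrt{T/S}$. The eigenvalues of $\mathrm{Id}-A_{ZZ}$ lie in $[0,1]$, so feasibility implies $|A^{1/2}e_Z|\le\sin\vartheta$. With $n=\cos\vartheta\,e_X+\sin\vartheta\,e_Z$, we have
\[
H=\frac{\sqrt S}{\cos\vartheta}\,n+\bigl(\sqrt T-\sqrt S\tan\vartheta\bigr)e_Z ,
\]
and both coefficients are nonnegative. The triangle inequality gives
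\[
|A^{1/2}H|\le\frac{\sqrt S}{\cos\vartheta}+\bigl(\sqrt T-\sqrt S\tan\vartheta\bigr)\sin\vartheta=\sqrt S\cos\vartheta+\sqrt T\sin\vartheta .
\]
Equality holds for the feasible matrix $A=nn^\top$, which corresponds to the linear predictor $n\cdot(X,Z)$. At $\tan\vartheta=\sqrt{T/S}$ its utility is $\frac12\log(1+S+T)=I(X,Z;Y)$, so the frontier is constant from there on.
\end{proof}

\end{document}
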